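# Logarithmic Approximation Thresholds for Paths and Cuts in Log-Concave Correlated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic correlated model of Yang, Trajanovski and Kuipers, one selects a path or a cut and allocates a cost to each of its links. All allocations must hold simultaneously with a prescribed probability, and their sum is minimized. For a fixed path or cut, log-concavity makes this a convex problem. We ask what log-concavity is worth when the path or cut must also be found.

We consider $L$ links with nonnegative, jointly log-concave weights that can be sampled, and a fixed probability level. For $2\le\sigma\le L$, we obtain ratio $O(\log L/\log\sigma)$ in randomized time $L^{O(\sigma)}$. In particular, polynomial time suffices for ratio $c\log L$, for every $c>0$ and large $L$. Under the randomized Exponential Time Hypothesis this is the exact threshold: polynomial time cannot give $o(\log L)$. Under the same hypothesis, for regularly growing $\sigma\ge\log L$, every algorithm with time $L^{O(\sigma)}$ has ratio $\Omega(\log L/\log^4\sigma)$. Both lower bounds hold for paths and for cuts in series-parallel networks.

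## I. Introduction

Delays and loads in a communication network are uncertain, and links that share a duct, a router or a traffic source fluctuate together. Yang, Trajanovski and Kuipers [1] describe this by a *stochastic correlated model*, in which the link weights have a joint log-concave law. They pose the shortest path and min-cut problems in this model and propose convex programs for both. As we explain in Section II, those programs do not solve the problems, so their complexity remained open.

Ignoring the correlation and applying a union bound gives an $O(\log L)$-approximation. It is natural to ask how much better an algorithm can do by using the correlation, and at what price in running time. We have not found this question in the literature. For a fixed probability level and nonnegative, jointly log-concave weights, we prove the following.

- Given samples of the weights, ratio $O(\log L/\log\sigma)$ is achievable in time $L^{O(\sigma)}$, for $2\le\sigma\le L$. Every fixed ratio $r>1$ is achievable in time $\exp(O((L\log L)^{1/r}))$ (Theorem 2).
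- The algorithm sees the network only through a conventional shortest path or min-cut routine. Among algorithms that work for every set family through such an oracle, the ratio $O(\log L/\log\sigma)$ is optimal (Theorem 4).
- Under the randomized Exponential Time Hypothesis (rETH), polynomial time gives ratio $c\log L$ for every $c>0$, but no ratio $o(\log L)$ (Theorems 2 and 5). Correlation causes this hardness, since independent weights with known quantiles admit a constant ratio (Theorem 3).
- Under rETH, much more time helps very little. For regularly growing $\sigma\ge\log L$, time $L^{O(\sigma)}$ cannot give ratio $c_0\log L/\log^4\sigma$, where $c_0>0$ is a constant (Theorem 7).

The last result is the main one. In our hard instances, a solution exposed to $k$ independent risks costs about $\log k$. A gap of $r$ in cost therefore requires a gap of $k$ versus $k^r$ in the number of risks. We create it with an interactive protocol whose honest executions all end in a very small set of final messages.

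Section II defines the problems and Section III gives the algorithms. Section IV proves the oracle and polynomial-time lower bounds, and Section V treats larger running times. We discuss earlier work in Section VI and open questions in Section VII.

## II. The Log-Concave Correlated Model

### A. Problem Definition

Let $G(\mathcal N,\mathcal L)$ be a directed network with $L$ links and terminals $s,t$. The link weights form a random vector $X\in\mathbb R_{\ge0}^{\mathcal L}$ with a log-concave law, that is, a law with a log-concave density on some affine subspace. This class is closed under products, affine images, and conditioning on convex sets of positive probability [2], [3].

**Definition 1.** Fix $P\in(0,1)$. For $S\subseteq\mathcal L$, an allocation $x\in\mathbb R_{\ge 0}^S$ is *feasible* if
$$\Pr[X_l\le x_l\text{ for all }l\in S]\ge P. \tag{2.1}$$
Let $\operatorname{cost}(S)$ be the minimum of $\sum_{l\in S}x_l$ over feasible allocations. The *Shortest Path under the Stochastic Correlated Model* (SPSCM) problem asks for an $s$-$t$ path and a feasible allocation of minimum total. The *Min-Cut under the Stochastic Correlated Model* (MCSCM) problem asks the same for an $s$-$t$ cut. We write $opt$ for the optimal value.

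Eq. (2.1) is the probability constraint of [1]. There it is written as a product over independent Maximum Correlated Groups, and unused links can receive their maximum allocation for free.

### B. Two Remarks on the Model

First, the path program of [1] maximizes the $s$-$t$ distance. Its probability constraint remains true when allocations increase, so the level $P$ does not limit its value. The cut program minimizes a sum of products $x(u,v)h_{u,v}$ of two variables. Such a product is not convex, and the product rule invoked for it concerns functions of one variable.

Second, [1] speaks both of log-concave distributions and of log-concave cumulative distribution functions (CDFs). We use the former, because the latter alone permits no approximation. To see this, take an instance of the NP-hard problem of finding a path with at most $k$ link colors [4]. Give all links of one color the same random weight, independently across colors, with CDF $P^{(1-u)/k}$ for $u\in[0,1]$. The joint CDF is log-concave, and $opt=0$ exactly when some path has at most $k$ colors.

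### C. Conventions

Throughout, $\log$ is binary, $L$ is large, and implicit constants may depend on $P$. An algorithm has ratio $r$ if, with probability at least $2/3$, it returns a feasible solution of total at most $r\cdot opt$. Our algorithms draw samples of $X$ and perform arithmetic at unit cost. Our hard instances have explicit distributions that are easy to sample.

The rETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables has no bounded-error randomized algorithm with time $O(2^{\delta\nu})$ [5]. We use two standard consequences.

**(E1)** There is no constant $C$ such that, for every fixed $h$, $h$-Clique on $n$ vertices is solvable in randomized time $O(n^C)$ [5], [6].

**(E2)** For some $\varepsilon_0\in(0,1)$, Exact Cover is not solvable in randomized time $2^{O(n^{\varepsilon_0})}$.

Here Exact Cover is the following NP-complete problem: given a $0/1$ matrix $A$ with $n$ columns and at most $n$ rows, decide whether $A\chi=\mathbf 1$ for some $\chi\in\{0,1\}^n$. Any polynomial reduction from 3-SAT gives (E2). By adding zero columns, we may assume that $n$ is a power of two.

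## III. Approximating Shortest Paths and Minimum Cuts

### A. Scaling an Allocation

**Lemma 1.** *If $x$ is feasible for $S$ and $0<\varepsilon\le1$, then*
$$\Pr[X_l\le(1+\varepsilon)x_l\text{ for all }l\in S]\ge P+\Delta,$$
*where $\Delta=(1-P)\big(1-(1-P)^{\varepsilon/2}\big)=\Theta(\varepsilon)$.*

*Proof.* We use the dilation inequality of Lovász and Simonovits and of Guédon [7], [8] (see also [9]). For a log-concave probability measure $\mu$, an origin-symmetric convex body $C$ and $\kappa\ge1$, it states that
$$1-\mu(\kappa C)\le(1-\mu(C))^{(\kappa+1)/2}.$$
Apply it to $C=\prod_{l\in S}[-x_l,x_l]$ with $\kappa=1+\varepsilon$. Sides of length zero are handled by a limit. ∎

**Lemma 2.** *Let $Z,Z_1,\dots,Z_N$ be independent copies of a nonnegative log-concave random variable, and let $r\ge1$. Then $\Pr[Z>ru]\le\Pr[Z>u]^r$ for all $u\ge0$, and*
$$\Pr\Big[Z>r\max_i Z_i\Big]\le\Big(1+\frac N{r+1}\Big)^{-r}.$$

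*Proof.* Both claims are clear if $Z$ is constant. Otherwise $\bar F(u)=\Pr[Z>u]$ is continuous and log-concave, with $\bar F(0)=1$. Hence $\bar F(u)\ge \bar F(ru)^{1/r}$, which is the first claim.

The variable $U=\bar F(\max_i Z_i)$ is the minimum of $N$ independent uniform variables on $[0,1]$. The probability in the second claim is therefore at most
$$\mathbb E\,U^r=N\int_0^1u^r(1-u)^{N-1}\,du=\prod_{i=1}^N\frac{i}{i+r}.$$
Finally, $\sum_{i=1}^N\ln(1+r/i)\ge\sum_{i=1}^N\frac r{i+r}\ge r\ln\frac{N+r+1}{r+1}$. ∎

### B. An Algorithm for the SPSCM and MCSCM Problems

An optimal solution defines a convex event of probability at least $P$. We do not know this event, but a small batch of samples lies entirely inside it if we restart often enough. Conditioned on the event, the weights are still log-concave. Lemma 2 then turns that batch into an allocation for all links at once.

For $r\ge1$ and $0<\varepsilon\le1$, the algorithm uses the following parameters, with $\Delta$ as in Lemma 1.

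- $N=\lceil(r+1)(4L/\Delta)^{1/r}\rceil$ is the batch size.
- $T=\lceil6P^{-N}\rceil$ is the number of trials.
- $M=\lceil8\Delta^{-2}\ln(40T)\rceil$ is the number of test samples per trial.

> **Algorithm 1.** RESTART$(G,s,t,r,\varepsilon)$
>
> 1. Repeat Steps 2–5 independently $T$ times.
> 2. Draw $N$ samples of $X$. Let $w_l$ be the largest sampled weight of link $l$.
> 3. Find a shortest path (or minimum cut) $S$ under the weights $w$.
> 4. Set $x_l=rw_l$ for $l\in S$.
> 5. Estimate the probability in (2.1) from $M$ fresh samples. Store $(S,x)$ if the estimate is at least $P+\Delta/4$.
> 6. Return the stored solution with the smallest total, if there is one.

**Theorem 1.** *With probability at least $9/10$, Algorithm 1 returns a feasible solution of total at most $(1+\varepsilon)r\cdot opt$.*

*Proof.* Let $(S^*,x^*)$ be optimal, and put
$$B=\{z: z_l\le(1+\varepsilon)x^*_l\text{ for all }l\in S^*\}.$$
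By Lemma 1, $\Pr[X\in B]\ge P+\Delta$. Let $\mu$ be the law of $X$ conditioned on $B$. It is log-concave.

With probability at least $P^N$, all samples in Step 2 of a given trial lie in $B$. Condition on this event. Then
$$\sum_{l\in S}x_l\le r\sum_{l\in S^*}w_l\le(1+\varepsilon)r\cdot opt.$$
The samples are now independent with law $\mu$. Applying Lemma 2 to each marginal of $\mu$ gives
$$\mathbb E\sum_{l\in\mathcal L}\mu\{z:z_l>rw_l\}\le L\Big(1+\frac N{r+1}\Big)^{-r}\le\frac\Delta4 .$$
By Markov's inequality, the sum is at most $\Delta/2$ with probability at least $1/2$. In that case a fresh $X$ satisfies $X\le rw$ with probability at least $(P+\Delta)(1-\Delta/2)\ge P+\Delta/2$. Call such a trial successful.

No trial is successful with probability at most $(1-P^N/2)^T\le e^{-3}<1/20$. By Hoeffding's inequality, some estimate errs by more than $\Delta/4$ with probability at most $2T\exp(-M\Delta^2/8)\le1/20$. Outside these two events, every stored solution is feasible and a successful trial is stored. ∎

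The running time is $P^{-N}\operatorname{poly}(L,N,1/\varepsilon)$. Choosing the parameters gives the following.

**Theorem 2.** *For fixed $P$ and large $L$, the SPSCM and MCSCM problems can be approximated*

1. *within $(2\log L+O(1))/\log\sigma$ in time $L^{O(\sigma)}$, for $2\le\sigma\le L$;*
2. *within $c\log L$ in polynomial time, for every fixed $c>0$;*
3. *within $r_0$ in time $\exp(O((L\log L)^{1/r_0}))$, for every fixed $r_0>1$.*

*Proof.* For (1), take $\varepsilon=1$ and $r=\log(4L/\Delta)/\log\sigma$. Then $N=\lceil(r+1)\sigma\rceil=O(\sigma\log L)$. For (2), take a large constant $\sigma$ in (1). For (3), take $\varepsilon=1/\log L$ and $r=r_0/(1+\varepsilon)$. Then $4L/\Delta=O(L\log L)$ and $(4L/\Delta)^\varepsilon=O(1)$, so $N=O((L\log L)^{1/r_0})$. ∎

Only Step 3 uses the network. Theorems 1 and 2 thus hold for every family of link sets over which nonnegative additive weights can be minimized in polynomial time.

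### C. Independent Link Weights

For comparison, a standard Lagrangian argument handles independent links.

**Theorem 3.** *If the weights are independent and log-concave, and their quantiles are available, both problems have a polynomial-time $O(1)$-approximation.*

*Proof.* Put $Q_l(p)=\min\{u\ge0:\Pr[X_l>u]\le p\}$ and $b=\ln(1/P)+2$. Theorem 2 handles $opt=0$. Otherwise it yields $O(\log\log L)$ guesses $\lambda$, one of which lies in $[opt,2\,opt]$.

For each guess, find a minimum-weight path or cut $S$ under
$$w_l=\min_p\,(Q_l(p)+\lambda p),\qquad p\in\{i(1-P)/L:1\le i\le L\}.$$
Let $p_l$ be the minimizers, and keep $S$ if $\sum_{l\in S}p_l\le b$. Allocate $rQ_l(p_l)$ to link $l$, where $r$ is a constant with $b(1-P)^{r-1}\le1-P$. By Lemma 2, the failure probability is at most $\sum_{l\in S}p_l^r\le1-P$.

In an optimal solution, each link fails with probability at most $1-P$. By independence, these probabilities sum to at most $\ln(1/P)$. Rounding them up to the grid adds at most $1$ to the sum. For the correct guess, therefore, $w(S)\le opt+\lambda(b-1)\le b\lambda$. This $S$ is kept, and its total is at most $2rb\cdot opt$. ∎

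## IV. Lower Bounds from Colored Networks

### A. Colored Link Weights

**Definition 2.** In a *colored instance*, each link $l$ has a scale $a_l\ge0$, and either has a color $c(l)$ or is *blocked*. The colors carry independent standard exponential variables $\xi_c$, each conditioned on $\xi_c\le L$. A colored link has weight $X_l=a_l\xi_{c(l)}$. A blocked link has the constant weight $X_l=a_lL$.

This law is log-concave with bounded support, and the color classes are its correlated groups. If a full-dimensional density is wanted, add independent uniform noise on $[0,1/L]$ to every link. This changes each cost by at most $1$, which affects only the constants below.

**Lemma 3.** *Let $S$ be a set of links in a colored instance.*

1. *If $S$ has no blocked link and at most $k$ colors, then $\operatorname{cost}(S)\le\ln\frac{k}{1-P}\cdot\sum_{l\in S}a_l$.*
2. *Let $1\le K\le L$. Suppose that, for every set $\Gamma$ of at most $K$ colors, the links of $S$ that are blocked or colored outside $\Gamma$ have total scale at least $\theta$. Then $\operatorname{cost}(S)\ge\theta\ln\frac{K}{2\ln(1/P)}$.*

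*Proof.* For (1), allocate $a_l\ln\frac k{1-P}$ to link $l$. Use $\Pr[\xi_c>u]\le e^{-u}$ and a union bound over the colors.

For (2), put $u=\ln\frac K{2\ln(1/P)}$, and assume $u>0$. Since $L$ is large, $u\le L-1$, and so $\Pr[\xi_c>u]\ge e^{-u}/2=\ln(1/P)/K$. Given a feasible $x$, let $\Gamma$ consist of the colors of the links $l\in S$ with $x_l<a_lu$. Then
$$P\le\Pr[\xi_c\le u\text{ for all }c\in\Gamma]\le P^{|\Gamma|/K},$$
so $|\Gamma|\le K$. Every link of $S$ that is blocked or colored outside $\Gamma$ has $x_l\ge a_lu$. ∎

### B. Algorithms That Only Call a Conventional Solver

An *oracle algorithm* knows the law of $X$, but has limited access to the family of admissible link sets. It may submit nonnegative weights and receive a minimum-weight member. Algorithm 1 is of this kind.

**Theorem 4.** *Let $L$ be a large cube and $2\le\sigma\le L^{1/3}/12$ an integer. An oracle algorithm that works for all families and makes at most $L^\sigma$ calls has ratio $\Omega(\log L/\log\sigma)$.*

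*Proof.* Write $L=K^3$ and $k=12\sigma$. Take $K^2$ colors with $K$ links each, all of scale $1/K$. A *decoy* is a set of $K$ links with distinct colors. The family consists of all decoys and one hidden set, which contains the first $\lceil2K/k\rceil$ links of each of $k$ distinct random colors. By Lemma 3, the hidden set costs at most $3\ln\frac k{1-P}$, while each decoy costs at least $\frac12\ln\frac K{4\ln(1/P)}$. The oracle breaks ties by a fixed rule that favors decoys.

Given a query, rank the colors by their lightest link. Let $\Gamma$ be the first $K$ colors, and let $\omega$ be the lightest weight in the last of them. Some decoy weighs at most $K\omega$. If at most $k/2$ hidden colors lie in $\Gamma$, the hidden set weighs at least $K\omega$. A fixed query therefore returns the hidden set with probability at most $2^kK^{-k/2}=(4/K)^{6\sigma}$.

Fix the algorithm's randomness, and consider its run against the decoys alone. The actual run differs from it with probability at most $L^\sigma(4/K)^{6\sigma}=(16/K)^{3\sigma}$. Its output equals the hidden set with probability at most $1/\binom{K^2}{k}$. The algorithm thus finds the hidden set with probability $o(1)$. ∎

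### C. From Games to Networks

A *game* is a finite rooted tree. At a *prover node*, the prover chooses a child. At a *verifier node*, a child is chosen uniformly at random. Each leaf is colored or blocked. A *strategy* fixes one child at every prover node.

**Lemma 4.** *A game with at most $L$ leaves can be converted in polynomial time into a series-parallel colored instance of either problem, with $L$ links and the following properties.*

1. *If some strategy reaches no blocked leaf and at most $k$ colors, then $opt\le\ln\frac k{1-P}$.*
2. *Let $1\le K\le L$. Suppose that, for every strategy and every set $\Gamma$ of at most $K$ colors, the play ends with a color in $\Gamma$ with probability at most $1-\theta$. Then $opt\ge\theta\ln\frac K{2\ln(1/P)}$.*

*Proof.* Make each leaf a link. Its scale is the product of the probabilities of the verifier moves leading to it. The scales of the leaves reached by a strategy are then exactly the probabilities of ending there.

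For the SPSCM problem, compose the children of a prover node in parallel and those of a verifier node in series. By induction, the $s$-$t$ paths are the leaf sets of strategies. For the MCSCM problem, exchange the two compositions. A link set then separates $s$ from $t$ exactly when it contains the leaf set of a strategy.

Since cost is monotone under inclusion, $opt$ is in both cases the least cost of such a leaf set. Pad to $L$ links with links of scale zero, in series for paths and in parallel for cuts. Now apply Lemma 3. ∎

### D. The Polynomial-Time Threshold

The next proof adapts the fingerprinting method of parameterized inapproximability [10].

**Theorem 5.** *Under rETH, for every fixed $P$, neither problem has a polynomial-time algorithm with ratio $o(\log L)$, even on series-parallel networks.*

*Proof.* Fix $h\ge3$, put $k=\binom h2$, and take a graph on $n$ vertices. A *selection* chooses an ordered edge $(v_{ij},v_{ji})$ for each pair $i<j$ in $\{1,\dots,h\}$. There is an $h$-clique exactly when some selection is *consistent*, meaning that $v_{ij}$ does not depend on $j$.

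For each $i$ fix $j(i)\ne i$. List the differences between the binary digits of $v_{ij}$ and $v_{ij(i)}$, for all $j\neq i$, as the coefficients of a polynomial $\Phi$. Its degree is less than $b=h^2\lceil\log n\rceil$. Over any prime field, $\Phi=0$ exactly for consistent selections. Moreover, $\Phi=\sum_{\pi}\phi_{\pi,e_\pi}$, where the term for the pair $\pi$ depends only on the edge $e_\pi$ chosen for it.

Let $K=\lceil n^{1/k^2}\rceil$, and take a prime $p\in[2bK^k,4bK^k]$. The game has four moves.

1. The verifier picks $\tau\in\mathbb F_p$.
2. The prover names $k$ values $z_\pi\in\mathbb F_p$ with sum zero.
3. The verifier picks a pair $\pi$.
4. The prover names an ordered pair of vertices $e$. If $e$ is an edge and $\phi_{\pi,e}(\tau)=z_\pi$, the leaf has color $(\pi,e)$. Otherwise it is blocked.

There are $L=p^kkn^2$ leaves, so $n^2\le L\le n^4$ when $n$ is large in terms of $h$. A clique gives a strategy with $k$ colors and no blocked leaf. In that case $opt\le\ln\frac k{1-P}$.

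Suppose there is no clique, and let $|\Gamma|\le K$. At most $K^k$ selections use only colors from $\Gamma$, and each has $\Phi\neq0$. At least half of all $\tau$ are therefore roots of none of their polynomials. For such a $\tau$, at least one of the $k$ choices of $\pi$ does not end in $\Gamma$. Lemma 4 with $\theta=1/(2k)$ gives $opt\ge\ln L/(9k^3)$ for large $n$.

An $o(\log L)$-approximation separates these two cases for large $n$. It solves $h$-Clique in time $O(n^C)$ with $C$ independent of $h$, contrary to (E1). ∎

## V. Hardness Beyond Polynomial Time

The preceding gap deteriorates polynomially with the number of pieces of the witness. We now build a game whose gap deteriorates only polylogarithmically.

### A. The Game

Take an Exact Cover instance $A$ with $n=2^D$ large, and an integer $d$ with $24D\le d\le n$. We use the following notation.

- $q$ is a prime in $[n^4,2n^4]$, and $R=\mathbb F_q[Y]$.
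- $g_0\in R$ is irreducible of degree $d$, and $\mathbb F=R/(g_0)$. We identify elements of $\mathbb F$ with polynomials of degree less than $d$.
- $m=Dd$, $\eta=1/(20D)$ and $K=q^{\lfloor d/6\rfloor}$.
- For a vector $\chi$ indexed by a Boolean cube, $\hat\chi$ is the multilinear polynomial that takes these values on the cube. We identify $\{1,\dots,n\}$ with $\{0,1\}^D$.

Since $3D+d/6\le d/3-d/24$, we have
$$q^{3D}K\le|\mathbb F|^{1/3}/q\le\eta\,(|\mathbb F|/D)^{1/3}. \tag{5.1}$$

**Phase 1 (sum-check [11]).** The verifier picks $\tau\in\mathbb F$. Define $\alpha,\beta\in\mathbb F^n$ and $\gamma_0\in\mathbb F$ by the following identity in $\chi$:
$$\sum_i\tau^i(\chi_i^2-\chi_i)+\sum_j\tau^{n+j}\big((A\chi)_j-1\big)=\sum_i(\alpha_i\chi_i^2+\beta_i\chi_i)-\gamma_0. \tag{5.2}$$
For $i=1,\dots,D$, the prover names a univariate polynomial $\psi_i$ over $\mathbb F$, of degree at most $3$, with $\psi_i(0)+\psi_i(1)=\gamma_{i-1}$. The verifier then picks $\lambda_i\in\mathbb F$, and we set $\gamma_i=\psi_i(\lambda_i)$. After these rounds, the prover names $v_0\in\mathbb F$.

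**Phase 2 (moving the point).** For $i=1,\dots,D$, the prover names an affine function $\ell_i:\mathbb F\to\mathbb F$ with $\ell_i(\lambda_i)=v_{i-1}$. The verifier then picks $\rho_i\in\mathbb F$, and we set $v_i=\ell_i(\rho_i)$.

**Phase 3 (removing the point).** Put $u_0=v_D$, and regard the $\rho_i$ as elements of $R$. For $i=1,\dots,D$, the prover names $f_i^0,f_i^1\in R$ of degree less than $2m$, with
$$(1-\rho_i)f_i^0+\rho_if_i^1\equiv u_{i-1}\pmod{g_{i-1}}. \tag{5.3}$$
The verifier then picks $y_i$ from the small field $\mathbb F_q$, and we set
$$g_i=(Y-y_i)^m,\qquad f_i=f_i^0+Y^{2m}f_i^1,\qquad u_i=f_i\bmod g_i .$$

**Leaves.** A leaf is blocked unless
$$\hat\alpha(\lambda)v_0^2+\hat\beta(\lambda)v_0=\gamma_D. \tag{5.4}$$
An unblocked leaf has the color $(y_1,\dots,y_D,u_D)$.

The prover always has a legal move. The number of leaves is at most
$$|\mathbb F|^{8D+2}q^{(4m+1)D}\le2^{25D^3d}. \tag{5.5}$$

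The color does not record the long challenges $\tau,\lambda,\rho$. We show that an honest prover can make $u_D$ independent of them, while a dishonest prover is forced to use many colors.

### B. Instances with an Exact Cover

**Lemma 5.** *If an exact cover exists, some strategy reaches no blocked leaf and at most $q^D$ colors.*

*Proof.* Let $\chi$ be a solution. By (5.2), the polynomial $\hat\alpha\hat\chi^2+\hat\beta\hat\chi$ sums to $\gamma_0$ over the cube. In Phase 1 the prover names its true partial sums and $v_0=\hat\chi(\lambda)$, so (5.4) holds. In Phase 2 it names
$$\ell_i=\hat\chi(\rho_1,\dots,\rho_{i-1},\,\cdot\,,\lambda_{i+1},\dots,\lambda_D),$$
so that $v_D=\hat\chi(\rho)$.

For Phase 3, define vectors over $R$ by $\chi^0=\chi$ and
$$\chi^i_z=\big(\chi^{i-1}_{0z}+Y^{2m}\chi^{i-1}_{1z}\big)\bmod g_i,\qquad z\in\{0,1\}^{D-i}.$$
The entries of $\chi^i$ have degree less than $m$ and depend only on $\chi$ and $y_1,\dots,y_i$. For $b=0,1$, the prover names
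$$f_i^b=\widehat{\chi^{i-1}}(b,\rho_{i+1},\dots,\rho_D),$$
computed in $R$ without reduction. Its degree is less than $m+Dd=2m$.

We claim that $u_i\equiv\widehat{\chi^i}(\rho_{i+1},\dots,\rho_D)\pmod{g_i}$. This holds for $i=0$. If it holds for $i-1$, then (5.3) follows by multilinearity. The claim for $i$ then follows because evaluation at $(\rho_{i+1},\dots,\rho_D)$ is $R$-linear in the vector.

Thus $u_D$ is the single entry of $\chi^D$, and the color is determined by $(y_1,\dots,y_D)$. ∎

### C. Two Counting Lemmas

The first lemma is a list-recovery property of multiplicity codes. Its argument is due to Kalev and Ta-Shma [12], building on Kopparty [13]. We include the proof for our parameters.

**Lemma 6.** *Let $1\le H\le q^d$. For each $y\in\mathbb F_q$, let $W_y$ be a set of at most $H$ polynomials in $R$ of degree less than $m$. Call $f\in R$ good if $\deg f<4m$ and $f\bmod(Y-y)^m\in W_y$ for at least $\eta q$ values of $y$. Then at most $q^2H$ polynomials are good.*

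*Proof.* Let $W\subseteq\mathbb F_q^{m+1}$ consist of the points $(y,w(y),w'(y),\dots,w^{(m-1)}(y))$ with $w\in W_y$. We have $|W|\le qH\le n^{5(d+1)}<n^{m+1}$. Some nonzero polynomial $Q_0(Y,Z_0,\dots,Z_{m-1})$ with individual degrees less than $n$ therefore vanishes on $W$.

For any $Q$ with these degree bounds, put $Q[f]=Q(Y,f,f',\dots,f^{(m-1)})$. If $\deg f<4m$, then
$$\deg Q[f]\le4m(m+1)n\le8D^2n^3<\eta q .$$
Hence $Q_0[f]=0$ for every good $f$.

As long as $Q_i$ contains a $Z$-variable, let $Z_{j_i}$ be the one of largest index, and put $Q_{i+1}=\partial Q_i/\partial Z_{j_i}$. This derivative is nonzero because $n<q$. After at most $mn$ steps, we reach a nonzero polynomial in $Y$ alone. So each good $f$ has an index $i$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. By the degree bound, there is a $y$ with $f\bmod(Y-y)^m\in W_y$ and $Q_{i+1}[f](y)\ne0$.

Differentiating $Q_i[f]=0$ a total of $a\ge1$ times gives
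$$Q_{i+1}[f]\cdot f^{(j_i+a)}+E_{i,a}\big(Y,f,\dots,f^{(j_i+a-1)}\big)=0,$$
where the polynomial $E_{i,a}$ does not depend on $f$. Thus $i$ and the point $(y,f(y),\dots,f^{(m-1)}(y))\in W$ determine all derivatives of $f$ at $y$. Since $\deg f<q$, they determine $f$. There are at most $mn\cdot qH\le q^2H$ such choices. ∎

The second lemma shows that a line which often meets the values of a few polynomials usually comes from one of a few polynomials itself.

**Lemma 7.** *Let $0\le D'<D$, and let $H\le\eta(|\mathbb F|/D)^{1/3}$ be a positive integer. For each $j\in\mathbb F$, let $\mathcal S_j$ be a set of at most $H$ multilinear polynomials in $D'$ variables. Let $\mathcal S$ consist of the multilinear polynomials $p$ in $D'+1$ variables such that $p(j,\cdot)\in\mathcal S_j$ for at least $\eta|\mathbb F|$ values of $j$. For $z\in\mathbb F^{D'}$, put*
$$\delta(z)=\max_\ell\ \Pr_{j}\big[\ell(j)\in\{p(z):p\in\mathcal S_j\}\big].$$
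*Here $\ell$ ranges over the affine functions not of the form $p(\cdot,z)$ with $p\in\mathcal S$, and an empty maximum is zero. Then $|\mathcal S|\le qH$ and $\mathbb E_z\,\delta(z)\le2\eta$ for uniform $z$.*

*Proof.* There are at most $H|\mathbb F|$ pairs $(j,p')$ with $p'\in\mathcal S_j$. Each member of $\mathcal S$ passes through at least $\eta|\mathbb F|$ of them, and two members share at most one. If $\mathcal S$ contained $2H/\eta$ distinct members, inclusion-exclusion would give
$$H|\mathbb F|\ge2H|\mathbb F|-2H^2/\eta^2.$$
This implies $|\mathbb F|\le2H/\eta^2\le40D|\mathbb F|^{1/3}$, which is false. So $|\mathcal S|<2H/\eta\le qH$.

Call $(j_1,j_2,j_3)\in\mathbb F^3$ *accidental for $z$* if, for some $p_a\in\mathcal S_{j_a}$ with $a=1,2,3$, the polynomial
$$(j_2-j_3)p_1+(j_3-j_1)p_2+(j_1-j_2)p_3 \tag{5.6}$$
is nonzero but vanishes at $z$. By the Schwartz–Zippel lemma, a fixed triple is accidental for at most a fraction $H^3D/|\mathbb F|\le\eta^3$ of all $z$.

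Fix $z$ with $\delta=\delta(z)>\eta$, and an $\ell$ attaining the maximum. There is a set $J$ of $\delta|\mathbb F|$ indices with witnesses $p_j\in\mathcal S_j$ satisfying $p_j(z)=\ell(j)$. For distinct $j_1,j_2\in J$, let $p$ be the multilinear polynomial with $p(j_1,\cdot)=p_{j_1}$ and $p(j_2,\cdot)=p_{j_2}$. Then $p(\cdot,z)=\ell$, so $p\notin\mathcal S$.

Consequently $p(j_3,\cdot)\ne p_{j_3}$ for at least $(\delta-\eta)|\mathbb F|$ indices $j_3\in J$. For each of them, (5.6) formed from the three witnesses equals $(j_1-j_2)(p_{j_3}-p(j_3,\cdot))$. This is nonzero and vanishes at $z$. The fraction of accidental triples is therefore at least
$$\delta\,(\delta-1/|\mathbb F|)\,(\delta-\eta)\ge(\delta-\eta)^3.$$
Averaging over $z$ gives $\mathbb E_z(\delta(z)-\eta)_+^3\le\eta^3$. Jensen's inequality completes the proof. ∎

### D. Instances without an Exact Cover

**Lemma 8.** *Suppose there is no exact cover. For every strategy and every set $\Gamma$ of at most $K$ colors, the play ends with a color in $\Gamma$ with probability at most $1/2$.*

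*Proof.* We work backwards through the phases. All lists below are constructed from $\Gamma$ and their displayed indices. They do not depend on the strategy, on $\tau$ or on $\lambda$.

**Phase 3.** Fix $\rho\in\mathbb F^D$. Start with
$$W_\rho(y_1,\dots,y_D)=\{u:(y_1,\dots,y_D,u)\in\Gamma\}.$$
For $i=D,\dots,1$, apply Lemma 6 to the sets $W_\rho(y_1,\dots,y_{i-1},y)$, $y\in\mathbb F_q$, and define
$$W_\rho(y_1,\dots,y_{i-1})=\big\{\big((1-\rho_i)f^0+\rho_if^1\big)\bmod g_{i-1}\ :\ f^0+Y^{2m}f^1\text{ is good}\big\}.$$
Here $f^0$ and $f^1$ have degree less than $2m$, so the good polynomial determines them. Each step multiplies the size bound by $q^2$, and (5.1) shows that Lemma 6 applies throughout. The final list $W_\rho\subseteq\mathbb F$ has at most $q^{2D}K$ elements.

If $u_{i-1}$ is outside its list, then (5.3) shows that $f_i$ is not good. Since $y_i$ is chosen after $f_i$, the value $u_i$ enters its list with probability less than $\eta$. Hence, given any history of Phases 1 and 2 with $v_D\notin W_\rho$, the play ends in $\Gamma$ with probability at most $D\eta$.

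**Phase 2.** Put $\mathcal S(\rho_1,\dots,\rho_D)=W_\rho$, viewed as a set of constant polynomials. For $i=D,\dots,1$, obtain $\mathcal S(\rho_1,\dots,\rho_{i-1})$ by applying Lemma 7 to the sets $\mathcal S(\rho_1,\dots,\rho_{i-1},j)$, $j\in\mathbb F$. All sizes are at most $q^{3D}K$, so the lemma applies by (5.1). We end with a set $\mathcal S_0$ of at most $|\mathbb F|^{1/3}$ multilinear polynomials in $D$ variables.

Call $v_i$ *listed* if $v_i=p(\lambda_{i+1},\dots,\lambda_D)$ for some $p\in\mathcal S(\rho_1,\dots,\rho_i)$. Suppose $v_{i-1}$ is not listed. Since $\ell_i(\lambda_i)=v_{i-1}$, the function $\ell_i$ is not of the form $p(\cdot,\lambda_{i+1},\dots,\lambda_D)$ with $p\in\mathcal S(\rho_1,\dots,\rho_{i-1})$. Given the history before $\rho_i$, the value $v_i$ is therefore listed with probability at most $\delta(\lambda_{i+1},\dots,\lambda_D)$.

This function $\delta$ depends only on $\Gamma$ and $\rho_1,\dots,\rho_{i-1}$. Its argument is uniform and independent of these. By Lemma 7,
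$$\Pr[v_{i-1}\text{ is not listed and }v_i\text{ is listed}]\le2\eta .$$

**Phase 1.** Fix $p\in\mathcal S_0$, and let $\chi\in\mathbb F^n$ be its values on the cube. Since $q>n$, a $0/1$ solution of $A\chi=\mathbf1$ over $\mathbb F$ would be an exact cover. So the left side of (5.2) is a nonzero polynomial in $\tau$ of degree at most $2n$.

Except with probability $2n/|\mathbb F|$, therefore, $\gamma_0$ is not the sum of $\hat\alpha p^2+\hat\beta p$ over the cube. Whenever $\gamma_{i-1}$ differs from the true partial sum, $\psi_i$ differs from the true partial-sum polynomial. The two then agree at $\lambda_i$ with probability at most $3/|\mathbb F|$. It follows that
$$\Pr[v_0=p(\lambda)\text{ and (5.4) holds}]\le(2n+3D)/|\mathbb F|\le5n/|\mathbb F|.$$

**Combining the phases.** A play that ends in $\Gamma$ satisfies (5.4). In such a play, either $v_0$ is listed, or a step of Phase 2 passes from an unlisted to a listed value, or $v_D\notin W_\rho$. The total probability is at most
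$$5n|\mathbb F|^{-2/3}+2D\eta+D\eta\le1/2.\qquad∎$$

### E. Running Time versus Approximation Ratio

Lemmas 4, 5 and 8 combine into the following reduction.

**Theorem 6.** *Let $n=2^D$ be large and let $600D^4\le\log L\le n$. In time polynomial in $L$, an Exact Cover instance with $n$ columns can be converted into a number $U>0$ and a series-parallel instance of either problem with $L$ links, such that*

- *if an exact cover exists, then $opt\le U$;*
- *otherwise, $opt>U\cdot\log L/(750D^4)$.*

*Proof.* Put $d=\lfloor\log L/(25D^3)\rfloor$. Then $24D\le d\le n$ and $d\ge\log L/(50D^3)$. By (5.5), the game has at most $L$ leaves. Also $K\le|\mathbb F|\le L$, so $q$ and $g_0$ can be found by exhaustive search.

Let $U=\ln(q^D/(1-P))$. Lemmas 4 and 5 give the first case. In the second case, Lemmas 4 and 8 give, for large $n$,
$$opt\ge\tfrac12\lfloor d/6\rfloor\ln q-O(1)\ge\frac d{14}\ln q>\frac d{15D}\,U.\qquad∎$$

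Call an integer function $\sigma(L)$ *regular* if it is nondecreasing, computable in time polynomial in $L$, and satisfies $\sigma(2L)\le2\sigma(L)$ for large $L$.

**Theorem 7.** *Assume rETH and fix $P$. There is a constant $c_0>0$ with the following property. For every regular $\sigma$ with $\sigma(L)\ge\log L$ for large $L$, no algorithm with time $L^{O(\sigma(L))}$ achieves ratio*
$$c_0\,\frac{\log L}{(\log\sigma(L))^4}$$
*for all large $L$. This holds for both problems, even on series-parallel networks.*

*Proof.* Take $\varepsilon_0$ from (E2), put $c_0=(\varepsilon_0/3)^4/750$, and suppose such an algorithm exists. Given an Exact Cover instance with $n=2^D$ large, let $L$ be the largest power of two with $\sigma(L)\le n^{\varepsilon_0/2}$. Then $\log L\le n^{\varepsilon_0/2}$.

Regularity gives $\sigma(L)>n^{\varepsilon_0/2}/2$, so $\log\sigma(L)\ge\varepsilon_0D/3$. The algorithm's ratio is thus at most $\log L/(750D^4)$. Since every ratio is at least $1$, we have $\log L\ge750D^4$, and Theorem 6 applies. The algorithm decides Exact Cover in time $L^{O(\sigma(L))}=2^{O(n^{\varepsilon_0})}$, contrary to (E2). ∎

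We note three consequences.

1. Take $\sigma=\lceil\log L\rceil^b$ for a fixed integer $b\ge1$. Under rETH, the best ratio in time $L^{O(\log^bL)}$ lies between $\Omega(\log L/(\log\log L)^4)$ and $O(\log L/\log\log L)$.
2. Take $\log\sigma=\lfloor(c_0\log L/r)^{1/4}\rfloor$ for a fixed $r>1$. Under rETH, ratio $r$ is impossible in time $\exp(\exp(c_r(\log L)^{1/4}))$, for some $c_r>0$. By Theorem 2, it is nevertheless possible in time $\exp(L^{1/r+o(1)})$.
3. Take $\log L=D^{\lceil5/\epsilon\rceil}$ in Theorem 6, for a fixed $\epsilon\in(0,1)$. Then ratio $(\log L)^{1-\epsilon}$ is impossible in quasi-polynomial time, unless NP has randomized quasi-polynomial-time algorithms.

## VI. Related Work

### A. Routing with Uncertain Link Weights

The model and both problems are from [1]. Lorenz and Orda [14] study how to divide an end-to-end requirement among independent uncertain links. Lorenz *et al.* [15] give approximation schemes for routing and partitioning when the link costs are separable. Nikolova [16] reduces risk-averse combinatorial problems with independent costs to repeated calls to a deterministic solver. Algorithm 1 uses such a solver too, but allows every log-concave dependence.

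### B. Joint Chance Constraints

Constraints of the form (2.1) go back to Miller and Wagner [17], and their convexity under log-concavity to Prékopa [2]. For finite distributions, Luedtke *et al.* [18] prove NP-hardness already for linear programs with such a constraint.

Step 2 of Algorithm 1 is the scenario approach of Calafiore and Campi [19]. Repeating it with a validation test appears in [20]. Nemirovski and Shapiro [21] and Choi *et al.* [22] use scaling to reduce the number of samples needed for feasibility at small failure probabilities. We use scaling to reduce the dependence on the dimension. Our comparison with the true optimum comes from applying the tail bound to the law conditioned on an optimal solution's success.

### C. Minimum Color Problems and Proof Systems

Yuan *et al.* [4] prove the minimum color path problem NP-hard. Translating monotone formulas into colored networks, as in Lemma 4, is standard; see, e.g., [23]. Dinur and Safra [24] prove almost-polynomial hardness for minimum monotone satisfying assignment, and Umans [25] uses dispersers to amplify gaps for a related problem. These results concern the quotient $K/k$ of the two solution sizes, whereas Lemma 3 needs $\log K/\log k$ to be large.

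The closest gaps that we know come from parameterized complexity [10], [26]. Guruswami *et al.* [26] separate $k$ from $n^{\Theta(1/k)}$ against time $n^{o(k)}$. Theorem 5 is an application of this kind of gap. There $\log K/\log k$ decays at least linearly in the time exponent, so nothing remains once that exponent reaches $\log n$. In Theorem 7 the decay is polylogarithmic.

Phase 1 is the sum-check protocol of Lund *et al.* [11]. Phase 2 follows the multilinearity test of Babai, Fortnow and Lund [27], and Lemma 7 is in the spirit of correlated agreement theorems [28]. Phase 3 uses the condenser of Kalev and Ta-Shma [12]. The property we exploit is that this condenser is a ring homomorphism, so it commutes with multiplication by the long challenges. Sum-check has also recently been used to prove hardness for Steiner problems; see Belgi and Nutov [29] and the references there.

## VII. Conclusion

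For a fixed probability level and nonnegative, jointly log-concave weights, we have located the polynomial-time approximation threshold of the SPSCM and MCSCM problems under rETH. Every constant multiple of $\log L$ is achievable, and $o(\log L)$ is not. For regular $\sigma$ between $\log L$ and $L$, the best ratio in time $L^{O(\sigma)}$ lies between $\Omega(\log L/\log^4\sigma)$ and $O(\log L/\log\sigma)$.

We have not closed the gap between the exponents $1$ and $4$. By Theorem 4, a better algorithm would have to use more about paths or cuts than a generic minimization oracle provides. We also leave open whether every constant ratio is NP-hard under polynomial-time reductions.
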